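# A Short Proof of the Orthogonal Decomposition of the RKHS Induced by a Mixture of Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pillonetto, Quang and Chiuso introduced a kernel for nonlinear system identification that is a sum of Gaussian kernels acting on sliding windows of past data. Their main theorem states that, on any set with nonempty interior, the associated Hilbert space is the orthogonal sum of the component spaces and has an explicit orthonormal basis. We give a short, self-contained proof. When the coordinates outside one window are sent to infinity, the component on that window is unchanged and all the others vanish. This single limit replaces the exclusion of constants from the Gaussian space and the theorems on products and sums of kernels. The argument also excludes polynomials from the whole mixture and extends to the kernel with infinite memory.**

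***Index Terms*—Fading memory, Gaussian kernel, nonlinear system identification, orthonormal basis, reproducing kernel Hilbert space.**

## I. Introduction

KERNEL methods estimate a dynamic system by solving a regularized problem in a reproducing kernel Hilbert space (RKHS) [1]. For nonlinear predictors with fading memory, Pillonetto, Quang and Chiuso [2] proposed a weighted sum of Gaussian kernels, each acting on a window of consecutive past samples; see also [3] for a later variant. Since the windows may overlap, it is not obvious that a predictor determines the contribution of each of them. The characterization in [2, Theorem 4] says that it does, and that these contributions are orthogonal.

The proof in [2] starts from the description of the space of a single Gaussian kernel, due to Steinwart, Hush and Scovel [4] and to Minh [5], [6]. Stirling's formula is then used to show that this space contains no nonzero constant. The conclusion is drawn from Aronszajn's theorems on products and sums of kernels.

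A simpler reason for the absence of constants is now known: the functions in the Gaussian space are analytic and vanish at infinity. This argument is given by Karvonen [7, Theorem 2.4] and summarized by Dette and Zhigljavsky [8, Section 1.1]; see also [9]. It shortens one step of the proof and leaves the others in place. The passage from the absence of constants to an orthogonal decomposition is also a standard tool for tensor product kernels on product domains, see, e.g., [10].

Our purpose is to remove these intermediate steps. We take the power series construction from [4]–[6] and the use of analyticity with decay from [7], [8]. The contribution is to apply them directly to the mixture, letting only some of the coordinates diverge. This gives a formula for each component, so that no preliminary result on the component spaces is needed. The formula can be viewed as an anchored decomposition [11] with the anchor at infinity.

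Section II fixes the setting. Section III states the characterization and two by-products, and Section IV compares the argument with the existing ones. Section V concludes. All proofs are in the Appendix.

### Notation

The Euclidean norm is $\|\cdot\|$, and $\ell^2$ is the space of square-summable real families on a countable index set. For $\alpha\in\{0,1,2,\ldots\}^p$ and $s\in\mathbb R^p$, we write $|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$ and $s^\alpha=\prod_i s_i^{\alpha_i}$. The $j$-th window is $(j)=\{j,\ldots,j+p-1\}$, and $x_{(j)}=(x_j,\ldots,x_{j+p-1})$.

## II. Problem Statement

Fix integers $1\le p\le n$ and put $m=n-p+1$. Given a width $\sigma>0$ and weights $\beta_1,\ldots,\beta_m>0$, the kernel of [2, eq. (33)] is

$$
K=\sum_{j=1}^m K_j,\qquad K_j(x,z)=\beta_j\exp\left(-\frac{\|x_{(j)}-z_{(j)}\|^2}{\sigma^2}\right),\qquad x,z\in\mathbb R^n. \tag{1}
$$

The problem is to describe the RKHS $\mathcal H_K$ on a set $X\subset\mathbb R^n$ in terms of the spaces $\mathcal H_{K_j}$ on the same set. Beyond elementary analysis, we use two textbook facts.

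- **(F1)** The RKHS $\mathcal H_V$ of a kernel $V$ on $X$ is the unique Hilbert space of functions on $X$ that contains $V(\cdot,z)$ and satisfies $\langle r,V(\cdot,z)\rangle=r(z)$, for every $z\in X$ and every $r$ in the space [1].
- **(F2)** A power series that converges absolutely at every point of $\mathbb R^n$ defines a real-analytic function, which determines its coefficients. A real-analytic function on $\mathbb R^n$ that vanishes on a nonempty open set vanishes everywhere [12].

## III. Characterization of the Hypothesis Space

### A. Orthogonal Decomposition of $\mathcal H_K$

For each window $j$ and multi-index $\alpha$, define

$$
\phi_{j\alpha}(x)=\sqrt{\frac{\beta_j\,(2/\sigma^2)^{|\alpha|}}{\alpha!}}\;x_{(j)}^{\alpha}\,e^{-\|x_{(j)}\|^2/\sigma^2}. \tag{2}
$$

The following statement comprises [2, Theorem 4] and the description of the component spaces in [2, Theorem 2].

*Theorem 1:* Suppose that $X\subset\mathbb R^n$ has an interior point. Then $\{\phi_{j\alpha}\}_{j,\alpha}$ is an orthonormal basis of $\mathcal H_K$ and, for each $j$, $\{\phi_{j\alpha}\}_{\alpha}$ is an orthonormal basis of $\mathcal H_{K_j}$. Moreover,

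$$
\mathcal H_K=\mathcal H_{K_1}\oplus\cdots\oplus\mathcal H_{K_m}. \tag{3}
$$

That is, every $r\in\mathcal H_K$ can be written in exactly one way as $r=\sum_j r^j$ with $r^j\in\mathcal H_{K_j}$, and for all $r,v\in\mathcal H_K$

$$
\langle r,v\rangle_{\mathcal H_K}=\sum_{j=1}^m\langle r^j,v^j\rangle_{\mathcal H_{K_j}},\qquad 
\|r\|^2_{\mathcal H_K}=\sum_{j=1}^m\|r^j\|^2_{\mathcal H_{K_j}}. \tag{4}
$$

■

The proof also identifies the components. Let $x^{j,t}$ be the point obtained from $x$ by setting every coordinate outside the window $(j)$ equal to $t$. Each $r\in\mathcal H_K$ extends analytically to $\mathbb R^n$, and the extension satisfies

$$
r^j(x)=\lim_{t\to\infty}r(x^{j,t})=\lim_{t\to\infty}r(t,\ldots,t,x_j,\ldots,x_{j+p-1},t,\ldots,t). \tag{5}
$$

*Remark 1:* We include $\beta_j$ in $K_j$, as in [2, eq. (9)]. Section VI of [2] uses instead the unweighted kernels $G_j=K_j/\beta_j$ and the functions $\psi^j_\alpha=\phi_{j\alpha}/\sqrt{\beta_j}$. In that notation the basis of $\mathcal H_K$ is $\{\sqrt{\beta_j}\,\psi^j_\alpha\}$, and (4) reads

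$$
\langle r,v\rangle_{\mathcal H_K}=\sum_{j=1}^m\beta_j^{-1}\langle r^j,v^j\rangle_{\mathcal H_{G_j}}.
$$

These factors are omitted in the printed statement of [2, Theorem 4], but they are needed unless all the weights equal one. For example, if $n=p=1$ and $0\in X$, then $\psi^1_0=K(\cdot,0)/\beta_1$ has squared norm $1/\beta_1$ in $\mathcal H_K$.

### B. Separation From the Linear Component

The model in [2] may also include a linear kernel. To separate the two parts, one must know that $\mathcal H_K$ contains no nonzero linear function. The next result gives this for the whole mixture. Its case $p=n$ contains [2, Theorem 3], which here plays no part in the proof of the decomposition.

*Proposition 1:* Under the hypothesis of Theorem 1, no nonzero polynomial agrees on $X$ with an element of $\mathcal H_K$. If $L(x,z)=\sum_{i=1}^n\gamma_ix_iz_i$ with all $\gamma_i>0$, then $\mathcal H_{K+L}$ is the orthogonal sum of $\mathcal H_{K_1},\ldots,\mathcal H_{K_m}$ and $\mathcal H_L$. ■

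### C. The Kernel With Infinite Memory

The kernel (1) is a finite, scalar version of the one designed in [2, eqs. (8)–(10)]. There, $x=(x_1,x_2,\ldots)$ is a sequence of output-input pairs $x_i\in\mathbb R^2$, and

$$
K=\sum_{j=1}^\infty K_j,\qquad \beta_j>0,\qquad \sum_{j=1}^\infty\beta_j<\infty. \tag{6}
$$

The definitions of $K_j$ and $\phi_{j\alpha}$ carry over, with $x_{(j)}\in\mathbb R^{2p}$ and multi-indices of length $2p$.

*Proposition 2:* Let $X$ be a set of such sequences. Suppose that there is $a\in X$ such that, for every $n$, the section

$$
\{(x_1,\ldots,x_n):(x_1,\ldots,x_n,a_{n+1},a_{n+2},\ldots)\in X\}
$$

has an interior point in $\mathbb R^{2n}$. Then the conclusions of Theorem 1 hold for the kernel (6), with $m=\infty$ and (3) understood as a Hilbert direct sum. ■

The hypothesis holds, with $a=0$, for the set of all signals bounded by a given positive constant and for the set of finitely supported signals. Related decompositions for tensor product kernels in infinitely many variables are studied in [10].

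## IV. Comparison With the Existing Proofs

The shortest earlier route known to us follows [2], with the Stirling estimate replaced by the argument of [7], [8]. Table I compares it with the proof in the Appendix.

**TABLE I. Steps in the Proof of Theorem 1**

| Task | Route of [2], shortened by [7], [8] | Present proof |
|---|---|---|
| Construct a space from the exponential series | For each $K_j$, as a preliminary theorem | Once, for all windows together |
| Exclude constants from the Gaussian space | Analytic continuation and decay | Not needed |
| Show that the components are independent | Tensor product structure and slices on a box | The limit (5) |
| Pass from a box to $X$ | Restriction and a further continuation | Not needed |
| Identify the inner product of the sum | Theorem on sums of kernels | Inherited from $\ell^2$ |

Two points deserve comment.

- The first row already requires the exponential series, (F1) and (F2), even for one Gaussian kernel: without (F2), the coefficients that define the norm are not known to be determined by the values on $X$. Our proof adds just one termwise limit to these ingredients.
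- The argument in [2] is written out for two windows, and its general claim is that the component spaces have pairwise trivial intersections. For three or more subspaces this is weaker than a direct sum, as three lines in a plane show. That route therefore needs a further step, such as an induction over the windows. Formula (5) treats any number of windows at once.

## V. Conclusion

The RKHS of the Gaussian mixture of [2] can be characterized with essentially the effort needed for a single Gaussian kernel. The only property of the windows used for the finite mixture is that none is contained in another. The same proof therefore covers any finite family of nonempty groups of regressors with this property, each with its own width.

## Appendix

*Proof of Theorem 1:*

*1) Expansion.* Expanding $\exp(2x_{(j)}^Tz_{(j)}/\sigma^2)$ in its power series gives

$$
K_j(x,z)=\sum_\alpha\phi_{j\alpha}(x)\phi_{j\alpha}(z),\qquad x,z\in\mathbb R^n. \tag{7}
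$$

In particular, $\sum_{j,\alpha}\phi_{j\alpha}(x)^2=B:=\sum_j\beta_j$ for every $x$. For $c=(c_{j\alpha})\in\ell^2$, define on $\mathbb R^n$

$$
r_c^j=\sum_\alpha c_{j\alpha}\phi_{j\alpha},\qquad r_c=\sum_j r_c^j .
$$

By the Cauchy–Schwarz inequality, for every set $I$ of indices and every $x$,

$$
\sum_{(j,\alpha)\in I}|c_{j\alpha}\phi_{j\alpha}(x)|\le\Big(B\sum_{(j,\alpha)\in I}c_{j\alpha}^2\Big)^{1/2}. \tag{8}
$$

Hence these series converge absolutely and uniformly on $\mathbb R^n$. Each $r_c^j$ is a Gaussian times a power series that converges absolutely everywhere, so $r_c$ is real-analytic.

*2) Uniqueness of the coefficients.* Fix $j$ and $x$. Clearly $\phi_{j\alpha}(x^{j,t})=\phi_{j\alpha}(x)$. If $k\ne j$, the window $(k)$ has $d\ge1$ indices outside $(j)$. Then $\phi_{k\alpha}(x^{j,t})$ is a polynomial in $t$ times $e^{-dt^2/\sigma^2}$, and tends to zero as $t\to\infty$. Uniform convergence allows the limit to be taken term by term:

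$$
\lim_{t\to\infty}r_c(x^{j,t})=r_c^j(x). \tag{9}
$$

Now suppose that $r_c=0$ on $X$. By (F2), $r_c=0$ on $\mathbb R^n$. By (9), every $r_c^j$ is then zero on $\mathbb R^n$. Dividing $r_c^j$ by its Gaussian factor leaves a vanishing power series whose coefficients are nonzero multiples of the $c_{j\alpha}$. Thus $c=0$.

*3) Identification of the spaces.* The linear map $c\mapsto r_c|_X$ is injective, so its range is a Hilbert space under

$$
\langle r_c|_X,r_{c'}|_X\rangle:=\langle c,c'\rangle_{\ell^2},
$$

with orthonormal basis $\{\phi_{j\alpha}\}_{j,\alpha}$. For $z\in X$, (7) shows that $K(\cdot,z)$ is the element with coefficients $(\phi_{j\alpha}(z))_{j,\alpha}\in\ell^2$. Therefore

$$
\langle r_c|_X,K(\cdot,z)\rangle=\sum_{j,\alpha}c_{j\alpha}\phi_{j\alpha}(z)=r_c(z),
$$

and the range is $\mathcal H_K$ by (F1). With $j$ fixed, the same computation shows that the closed span of $\{\phi_{j\alpha}\}_\alpha$ has reproducing kernel $K_j$, so it is $\mathcal H_{K_j}$ with its own inner product. These subspaces come from a partition of an orthonormal basis, which gives (3) and (4). Finally, (9) is (5). ■

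*Proof of Proposition 1:* If a polynomial $P$ equals $r_c$ on $X$, then $P=r_c$ on $\mathbb R^n$ by (F2). By (8), $P$ is bounded, hence constant. Every $\phi_{j\alpha}(t,\ldots,t)$ tends to zero as $t\to\infty$. By uniform convergence so does $r_c(t,\ldots,t)$, and thus $P=0$.

For the second claim, append the functions $\sqrt{\gamma_i}\,x_i$ to the family (2) as one more block. They expand $L$ as in (7). If $r_c+\sum_i b_i\sqrt{\gamma_i}\,x_i=0$ on $X$, the first claim gives $b=0$, and Step 2 gives $c=0$. Step 3 now applies to the enlarged family. ■

*Proof of Proposition 2:* Since $B<\infty$, the bound (8) gives absolute and uniform convergence on the set of all sequences. Hence (9) still holds, where $x^{j,t}$ now has the pair $(t,t)$ at every position outside $(j)$. It only remains to show that $r_c=0$ on $X$ implies $r_c=0$ everywhere.

Put $x^{[n]}=(x_1,\ldots,x_n,a_{n+1},a_{n+2},\ldots)$. As a function of $(x_1,\ldots,x_n)$, $r_c(x^{[n]})$ is real-analytic, because the components with $j\le n$ are real-analytic and the others sum to a constant. It vanishes on a nonempty open set, and so it vanishes identically.

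Now fix any sequence $x$. We have $\phi_{j\alpha}(x^{[n]})=\phi_{j\alpha}(x)$ as soon as $n\ge j+p-1$. Uniform convergence therefore gives

$$
r_c(x)=\lim_{n\to\infty}r_c(x^{[n]})=0.
$$

The rest of Step 2 and all of Step 3 are unchanged. ■
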